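\documentclass{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\one}{\mathds{1}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Sharp non-asymptotic quasi-consensus bounds for the Friedkin-Johnsen model on strongly connected networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Friedkin-Johnsen model is known to reach a quasi-consensus when the susceptibilities tend to $1$ along a fixed direction. We replace this limit by explicit two-sided bounds on every final opinion, valid on every strongly connected network and for all susceptibilities in $(0,1]$, not all equal to $1$. The network enters the bounds only through one number per agent, its load. For binary initial opinions the bounds are the best possible, whatever the number of agents and their loads. They give optimal entrywise estimates of the static gain matrix, and they show that initial opinions in $[0,1]$ end within $\tanh(x/4)$ of each other, where $x$ is the total load. On each reversible network, the largest disagreement compatible with a total load $x\leq4$ is exactly $x/(4+x)$.
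\end{abstract}

\section{Introduction}
The subject of this paper is the steady state of the Friedkin-Johnsen (FJ) model~\cite{Friedkin}
\begin{equation}\label{eq:FJ}
y(k+1)=(I-\Sigma)Wy(k)+\Sigma y_0\,,\quad y(0)=y_0\,.
\end{equation}
Here $y_0\in[0,1]^n$ lists the initial opinions of $n$ agents, $W$ is a row stochastic influence matrix, and $\Sigma=\diag(\sigma_1,\dots,\sigma_n)$, where $1-\sigma_i$ is the susceptibility of agent $i$. The choice $\Sigma=0$ gives the DeGroot model~\cite{DeGroot}. When~\eqref{eq:FJ} is asymptotically stable, the opinions converge to $\bar y=Hy_0$, with static gain
\begin{equation}\label{eq:H}
H=[I-(I-\Sigma)W]^{-1}\Sigma\,.
\end{equation}

Let $W$ be irreducible with left Perron vector $\alpha^T$, and write $\Sigma=\sigma_M\tilde\Sigma$ with $\sigma_M=\max_i\sigma_i$. Pironti~\cite[Theorem~1]{Pironti}, extending the case $\tilde\Sigma=I$ treated in~\cite{Prosku}, proved that for fixed $W$ and fixed nonsingular $\tilde\Sigma$
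\begin{equation}\label{eq:Pironti}
H=\bar H+\bigO(\sigma_M)\,,\qquad \bar H=\one\frac{\alpha^T\tilde\Sigma}{\alpha^T\tilde\Sigma\one}\,,
\end{equation}
as $\sigma_M\to0^+$. The constant and the range of validity in~\eqref{eq:Pironti} are unspecified and may depend on $n$, $W$ and $\tilde\Sigma$. Hence the result does not say how far a given group is from consensus, or which networks and susceptibilities are the least favorable.

We answer both questions. To each agent we attach a \emph{load} $x_i=C\alpha_i\sigma_i/(1-\sigma_i)$, where $C$ is the largest commute time of the Markov chain $W$. For irreducible $W$ and $0\leq\sigma_i<1$, not all zero, Theorem~\ref{thm:main} bounds each final opinion from above and from below in terms of the loads and of $y_0$. For binary $y_0$ these bounds cannot be improved. With $x=\sum_ix_i$ and $\nu_k=x_k/x$, they imply
\begin{equation*}
\frac{x}{e^x-1}\,\nu_k\leq H_{ik}\leq(1+x)\,\nu_k\,,\quad |\bar y_i-\bar y_j|\leq\tanh\frac x4\,.
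\end{equation*}
Over networks of all sizes, these three functions of $x$ are optimal for every $x>0$. In particular~\eqref{eq:Pironti} holds entrywise in relative error, uniformly in $\tilde\Sigma$. For reversible $W$ we also find the exact worst disagreement: on each network when $x\leq4$, and over the whole class when $x>4$.

The closest earlier results, besides~\cite{Pironti}, come from Markov chain theory. The rows of $H$ are the location-of-restart PageRank vectors of~\cite{Avrachenkov}, where their limit along certain rays is obtained from a Laurent series. Jacobsen and Tien~\cite[Theorem~5]{Jacobsen} sum the corresponding series in closed form by means of a generalized inverse. Error estimates can be extracted from their identity, and Proposition~\ref{prop:theta} below is of this kind, but the identity involves the whole network and does not identify the extremal cases. For undirected networks with fully stubborn agents, a mixing time condition under which \emph{most} agents nearly agree is given in~\cite{Acemoglu}; see also~\cite{Como}. Formulas based on effective resistances, again for undirected networks, appear in~\cite{Como,Baumann,Yi}. To our knowledge, Theorem~\ref{thm:main}, its optimal consequences and the upper bounds of Theorem~\ref{thm:fixed} are new.

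Section~\ref{sec:prel} sets the notation and proves a comparison inequality for directed networks. Section~\ref{sec:main} contains the bounds, their optimality and an extension to reducible $W$. Two examples are worked out in Section~\ref{sec:num}, and Section~\ref{sec:concl} concludes.

\section{Notation and Preliminaries}\label{sec:prel}
We write $\one$ for the vector of ones, $e_i$ for the $i$-th coordinate vector, and $\|A\|_\infty$ for the largest absolute row sum of $A$. Inequalities between vectors or matrices are entrywise. We set $\osc(u)=\max_iu_i-\min_iu_i$. If all rows of $A$ have the same sum, its ergodicity coefficient~\cite{Seneta} is
\begin{equation*}
\tau(A)=\max_{u\in[0,1]^n}\osc(Au)=\frac12\max_{i,j}\sum_k|A_{ik}-A_{jk}|\,.
\end{equation*}
It is the operator seminorm induced by $\osc$, so it is subadditive and submultiplicative, and it vanishes when the rows of $A$ coincide. The components of $y_0$ are denoted by $f_1,\dots,f_n$ and always lie in $[0,1]$.

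\begin{assumption}\label{ass:W}
$n\geq2$, and $W$ is row stochastic and irreducible.
\end{assumption}
\begin{assumption}\label{ass:S}
$\sigma_i\in[0,1)$ for all $i$, and $\Sigma\neq0$.
\end{assumption}

Under these assumptions $(I-\Sigma)W$ is irreducible and substochastic, with at least one row sum below $1$. Its spectral radius is therefore less than $1$. By~\eqref{eq:H} and the Neumann series, $H$ is row stochastic, and $H_{ik}>0$ exactly when $\sigma_k>0$.

Let $\alpha>0$ satisfy $\alpha^TW=\alpha^T$ and $\alpha^T\one=1$. We call $W$ \emph{reversible} if $\alpha_iw_{ij}=\alpha_jw_{ji}$ for all $i,j$, as happens for a weighted undirected graph. Let $m_{ij}$ be the mean number of steps that the chain $W$ needs to reach $j$ from $i$, with $m_{ii}=0$, and let $M=(m_{ij})$. We use two classical facts~\cite{Aldous}:
\begin{gather}
m_{ik}\leq m_{ij}+m_{jk}\,,\label{eq:triangle}\\
(I-W)M=\one\one^T-\diag(\alpha)^{-1}\,.\label{eq:hitting}
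\end{gather}
The commute times are $c_{ij}=m_{ij}+m_{ji}$, and $C=\max_{i,j}c_{ij}$. Define
\begin{equation}\label{eq:loads}
x_i=\frac{C\alpha_i\sigma_i}{1-\sigma_i}\,,\quad x=\sum_ix_i\,,\quad \nu_i=\frac{x_i}{x}\,,\quad\Pi=\one\nu^T\,.
\end{equation}
For a given $W$, each nonzero nonnegative vector of loads comes from exactly one $\Sigma$ satisfying Assumption~\ref{ass:S}.

Put $X=\diag(x_1,\dots,x_n)$ and $L=C\diag(\alpha)(I-W)$. The matrix $L$ has nonpositive off-diagonal entries and zero row and column sums, and its kernel is spanned by $\one$. The steady state equation can be written as $(I-\Sigma)(I-W)\bar y=\Sigma(y_0-\bar y)$, so $\bar y$ is the unique solution of
\begin{equation}\label{eq:steady}
L\bar y=X(y_0-\bar y)\,.
\end{equation}
Summing the components gives $\nu^T\bar y=\nu^Ty_0$, that is $\Pi H=\Pi$, as in~\cite[Lemma~3]{Pironti}.

We measure the distance from consensus by the worst disagreement $\Delta=\tau(H)$ and by $\Gamma=\|H-\Pi\|_\infty$. Since $\nu^T$ is an average of the rows of $H$, we have $\Delta\leq\Gamma\leq2\Delta$. Since the rows of $H-\Pi$ sum to zero,
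\begin{equation}\label{eq:Gamma}
\Gamma=2\max_{y_0\in[0,1]^n}\big(\nu^Ty_0-\min_i\bar y_i\big)\,.
\end{equation}

\begin{lemma}\label{lem:poisson}
Let Assumption~\ref{ass:W} hold. For every $u\in\mathbb R^n$,
\begin{equation}\label{eq:repr}
u_i-u_j=\frac1C\sum_k(m_{jk}-m_{ik})(Lu)_k\,.
\end{equation}
If $Lu=a-b$ with $a,b\geq0$, and $J=\one^Tb$, then
\begin{gather}
\osc(u)\leq J\,,\label{eq:osc}\\
\sum_jb_j(u_j-u_i)\leq\sum_{j<k}b_jb_k\quad\text{for every }i\,.\label{eq:half}
\end{gather}
\end{lemma}
\begin{proof}
By~\eqref{eq:hitting}, $LM=C(\alpha\one^T-I)$. As $\one^TL=0$, it follows that $L(Cu+MLu)=0$. Thus $Cu+MLu$ is a constant vector, which is~\eqref{eq:repr}.

We also have $\one^Ta=J$. By~\eqref{eq:triangle}, $-m_{ij}\leq m_{jk}-m_{ik}\leq m_{ji}$, so~\eqref{eq:repr} gives $u_i-u_j\leq Jc_{ij}/C\leq J$. Finally, \eqref{eq:repr} yields
\begin{align*}
C\sum_jb_j(u_j-u_i)={}&\sum_{j,k}b_ja_k(m_{ik}-m_{jk})\\
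&-J\sum_kb_km_{ik}+\sum_{j,k}b_jb_km_{jk}\,.
\end{align*}
By~\eqref{eq:triangle} the first term is at most $J\sum_jb_jm_{ij}$, which the second term cancels. The third term equals $\sum_{j<k}b_jb_kc_{jk}$, and~\eqref{eq:half} follows.
\end{proof}

The next lemma is the key step. It applies~\eqref{eq:half} to every truncation of $u$. Comparing a solution with an extremal one through its level sets is an idea from the theory of rearrangements~\cite{Talenti}. Here the extremal object is a directed ring, and $L$ need not be symmetric.

\begin{lemma}\label{lem:compare}
Let Assumption~\ref{ass:W} hold. If $u>0$, $b\geq0$ and $Lu\geq-b$, then
\begin{equation}\label{eq:compare}
1+\frac{\one^Tb}{\min_iu_i}\leq\prod_{l=1}^n\Big(1+\frac{b_l}{u_l}\Big)\,.
\end{equation}
\end{lemma}
\begin{proof}
Number the agents so that $u_1\leq\dots\leq u_n$, and set $z_l=u_1+\sum_{j<l}b_j$ for $l=1,\dots,n+1$.

Fix $r\leq n$ and let $v_l=\min\{u_l,u_r\}$. For $l\leq r$ we have $v_l=u_l$ and $v\leq u$, hence $(Lv)_l\geq(Lu)_l\geq-b_l$. For $l>r$ the component $v_l$ is maximal, hence $(Lv)_l\geq0$. Therefore $Lv=a'-b'$, with $b'=(b_1,\dots,b_r,0,\dots,0)^T$ and $a'\geq0$. Inequality~\eqref{eq:half} for $v$, with $i=1$, reads
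\begin{equation*}
\sum_{l\leq r}b_l(u_l-u_1)\leq\sum_{l\leq r}b_l(z_l-u_1)\,.
\end{equation*}
In other words, $S_r=\sum_{l\leq r}b_l(z_l-u_l)\geq0$ for every $r$.

The function $t\mapsto\ln(1+b_l/t)$ is convex for $t>0$, so it lies above its tangent at $z_l$:
\begin{equation*}
\ln\Big(1+\frac{b_l}{u_l}\Big)\geq\ln\frac{z_{l+1}}{z_l}+\omega_lb_l(z_l-u_l)\,,\quad\omega_l=\frac1{z_lz_{l+1}}\,.
\end{equation*}
The weights $\omega_l$ are positive and nonincreasing. Summation by parts gives
\begin{equation*}
\sum_l\omega_lb_l(z_l-u_l)=\omega_nS_n+\sum_{l<n}(\omega_l-\omega_{l+1})S_l\geq0\,.
\end{equation*}
Hence the product in~\eqref{eq:compare} is at least $z_{n+1}/z_1$, which is the left-hand side.
\end{proof}

\begin{lemma}\label{lem:mono}
Let Assumption~\ref{ass:W} hold, and let $\Sigma'\leq\Sigma$ both satisfy Assumption~\ref{ass:S}. Then the corresponding disagreements satisfy $\Delta'\leq\Delta$.
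\end{lemma}
\begin{proof}
Write $X'=XD$ with $D$ diagonal and $0\leq D\leq I$. If $L\bar y=X'(y_0-\bar y)$, then $L\bar y=X(\tilde y_0-\bar y)$, where $\tilde y_0=Dy_0+(I-D)\bar y\in[0,1]^n$. So each steady state attainable with $\Sigma'$ is attainable with $\Sigma$.
\end{proof}

\begin{remark}\label{rem:build}
Extremal networks will be built as follows. Let $B$ be irreducible, with nonpositive off-diagonal entries and zero row and column sums. For small $\epsilon>0$, the matrix $W=I-\epsilon B$ is doubly stochastic and irreducible, and it is reversible if $B$ is symmetric. Moreover $L=\rho B$ for some $\rho>0$. Set $R_{ij}=u_i-u_j$, where $Bu=e_i-e_j$. By~\eqref{eq:repr}, $R_{ij}=\rho c_{ij}/C$. Thus the $R_{ij}$ are symmetric and satisfy the triangle inequality, and $\rho=\max_{i,j}R_{ij}$.
\end{remark}

\section{Main results}\label{sec:main}
For a given $y_0$, let $p=\nu^Ty_0$, $q=1-p$, and
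\begin{equation*}
P_0=\prod_l\big(1+x_l(1-f_l)\big)\,,\qquad P_1=\prod_l(1+x_lf_l)\,.
\end{equation*}

To see where these products come from, consider first the directed ring, in which agent $l$ listens only to agent $l+1$ (modulo $n$). Here $\alpha_l=1/n$ and $C=n$, so $L=I-W$. Let $f_l=0$ for $l\leq r$ and $f_l=1$ for $l>r$, with $1\leq r<n$. Equation~\eqref{eq:steady} gives $\bar y_{l+1}=(1+x_l)\bar y_l$ for $l\leq r$, and $1-\bar y_{l+1}=(1+x_l)(1-\bar y_l)$ for $l>r$. Thus $\bar y_{r+1}=P_0\bar y_1$ and $1-\bar y_1=P_1(1-\bar y_{r+1})$, from which
\begin{equation}\label{eq:ring}
\bar y_{r+1}-\bar y_1=\frac{(P_0-1)(P_1-1)}{P_0P_1-1}\,.
\end{equation}
Our main theorem shows that no network with the same loads produces more disagreement, and it locates every final opinion.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:W} and~\ref{ass:S} hold, and let $y_0\in[0,1]^n$. Then, for every $i$,
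\begin{equation}\label{eq:main}
\frac{xp}{(1+xp)P_0-1}\leq\bar y_i\leq1-\frac{xq}{(1+xq)P_1-1}\,,
\end{equation}
and
\begin{equation}\label{eq:spread}
\osc(\bar y)\leq\frac{(P_0-1)(P_1-1)}{P_0P_1-1}\,.
\end{equation}
Moreover, fix $n$, the loads $x_1,\dots,x_n$ and $y_0\in\{0,1\}^n$. Over all admissible pairs $(W,\Sigma)$ with these loads, the three bounds are, respectively, the infimum of $\min_i\bar y_i$, the supremum of $\max_i\bar y_i$ and the maximum of $\osc(\bar y)$.
\end{theorem}
\begin{proof}
Since $P_0\geq1+xq$ and $P_1\geq1+xp$, all denominators are at least $x>0$. If $p\in\{0,1\}$, then $\bar y=p\one$ and all bounds are equalities. Assume then $0<p<1$, so that $0<\bar y_l<1$ for all $l$. Let $y_-$ and $y_+$ be the smallest and the largest component of $\bar y$, and let $\delta=y_+-y_-$.

Write~\eqref{eq:steady} as $L\bar y=a-b$, where
\begin{equation}\label{eq:ab}
a_l=x_lf_l(1-\bar y_l)\,,\qquad b_l=x_l(1-f_l)\bar y_l\,,
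\end{equation}
and set $J=\one^Ta=\one^Tb$. We have $L\bar y\geq-b$ and $L(\one-\bar y)\geq-a$. Inequality~\eqref{eq:osc} and two applications of Lemma~\ref{lem:compare} give
\begin{equation}\label{eq:three}
\delta\leq J\,,\quad J\leq(P_0-1)y_-\,,\quad J\leq(P_1-1)(1-y_+)\,.
\end{equation}
Consequently
\begin{equation*}
1-\delta=y_-+(1-y_+)\geq\frac{\delta}{P_0-1}+\frac{\delta}{P_1-1}\,,
\end{equation*}
which is~\eqref{eq:spread}. Next, $J=\one^Ta\geq xp(1-y_+)\geq xp(1-y_--J)$. Together with~\eqref{eq:three}, this gives
\begin{equation*}
xp(1-y_-)\leq(1+xp)J\leq(1+xp)(P_0-1)y_-\,,
\end{equation*}
which is the lower bound in~\eqref{eq:main}. The upper bound follows on replacing $y_0$ by $\one-y_0$.

We turn to optimality. Number the agents so that $f_l=0$ for $l\leq r$ and $f_l=1$ for $l\geq s=r+1$. By~\eqref{eq:ring}, the directed ring attains~\eqref{eq:spread}.

For the lower bound in~\eqref{eq:main}, place the agents $1,\dots,s$ on a directed ring, and tie each remaining agent to $s$ with weight $t>0$. That is, apply Remark~\ref{rem:build} to
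\begin{equation*}
(Bu)_l=\begin{cases}u_l-u_{l+1}\,,&l<s\,,\\ u_s-u_1+t\sum_{j>s}(u_s-u_j)\,,&l=s\,,\\ t(u_l-u_s)\,,&l>s\,.\end{cases}
\end{equation*}
For $j<i\leq s$, let $u$ be the indicator of $\{j+1,\dots,i\}$ on the ring, extended by $u_l=u_s$ for $l>s$. Then $Bu=e_i-e_j$, so $R_{ij}=1$. For $l>s$, the choice $u=e_l/t$ gives $R_{ls}=1/t$. Hence $1\leq\rho\leq1+2/t$.

Choose $\Sigma$ to produce the prescribed loads, so that $\rho B\bar y=X(y_0-\bar y)$, and let $z$ be a limit point of $\bar y$ as $t\to\infty$. The equations with $l>s$ give $z_l=z_s$. Those with $l<s$ give $z_s=P_0z_1$. The sum of those with $l\geq s$ gives $z_s-z_1=xp(1-z_s)$. Therefore $z_1=xp/((1+xp)P_0-1)$, as required. Replacing $y_0$ by $\one-y_0$ settles the upper bound.
\end{proof}

\begin{corollary}\label{cor:main}
Let Assumptions~\ref{ass:W} and~\ref{ass:S} hold. Then
\begin{gather}
\frac{x}{e^x-1}\,\Pi\leq H\leq(1+x)\,\Pi\,,\label{eq:entry}\\
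\Delta\leq\tanh(x/4)\,,\label{eq:tanh}\\
\|H-\Pi\|_\infty\leq\frac{2}{3\sqrt3}\,x\,.\label{eq:norm}
\end{gather}
Over networks of all sizes, the three functions in~\eqref{eq:entry} and~\eqref{eq:tanh} are optimal for every $x>0$, and $2/(3\sqrt3)$ is the smallest constant for which~\eqref{eq:norm} holds for all $x$.
\end{corollary}
\begin{proof}
For $y_0=e_k$, the bounds~\eqref{eq:main} become
\begin{equation}\label{eq:entryexact}
\frac{x_k}{\prod_l(1+x_l)-1}\leq H_{ik}\leq\frac{x_k(1+x-x_k)}{x+x_k(x-x_k)}\,,
\end{equation}
and~\eqref{eq:entry} follows. Both sides of~\eqref{eq:entryexact} are optimal by Theorem~\ref{thm:main}. After division by $\nu_k$, the left side tends to $x/(e^x-1)$ for equal loads and $n\to\infty$, while the right side tends to $1+x$ as $x_k\to0^+$.

Let $P=P_0P_1$, so that $P\leq e^x$ and $P_0+P_1\geq2\sqrt P$. The right-hand side of~\eqref{eq:spread} is then at most
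\begin{equation*}
\frac{(\sqrt P-1)^2}{P-1}=\frac{\sqrt P-1}{\sqrt P+1}\leq\tanh\frac x4\,.
\end{equation*}
With equal loads, $n$ even, and half of the agents at each of the opinions $0$ and $1$, we have $P_0=P_1\to e^{x/2}$ as $n\to\infty$. So~\eqref{eq:tanh} is optimal.

Finally, $P_0\leq e^{xq}$, so~\eqref{eq:main} gives $\bar y_i\geq p/Q$, where
\begin{equation*}
Q=\frac{(1+xp)e^{xq}-1}{x}=\sum_{k\geq0}\frac{1+kp}{(k+1)!}\,(xq)^k\,.
\end{equation*}
Put $\gamma=q(1+p)/2$. From $1+kp\leq(1+p)^k$ and $(k+1)!\geq2^k$ we get $Q\leq\sum_k(\gamma x)^k$. Hence $1/Q\geq1-\gamma x$, an inequality which is trivial when $\gamma x\geq1$. It follows that
\begin{equation*}
p-\bar y_i\leq p\gamma x=\frac{p(1-p^2)}2\,x\leq\frac{x}{3\sqrt3}\,,
\end{equation*}
and~\eqref{eq:Gamma} gives~\eqref{eq:norm}. For optimality take $y_0=e_n$, $x_n=x/\sqrt3$, and equal loads on the other agents. As $n\to\infty$, the optimal lower bound in~\eqref{eq:main} tends to $p/Q$ with $p=1/\sqrt3$. As $x\to0$, this is $p-x/(3\sqrt3)+\bigO(x^2)$.
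\end{proof}

\begin{remark}
By~\eqref{eq:loads}, $(1-\sigma_M)\bar H\leq\Pi\leq\bar H/(1-\sigma_M)$ and $x\leq C\sigma_M/(1-\sigma_M)$. Thus~\eqref{eq:entry} gives
\begin{equation*}
\frac{(1-\sigma_M)\,x}{e^x-1}\,\bar H\leq H\leq\frac{1+x}{1-\sigma_M}\,\bar H\,,
\end{equation*}
which contains~\eqref{eq:Pironti}. The relative error of each nonzero entry is $\bigO(\sigma_M)$, with a constant that depends on $C$ alone. The $\sigma_i$ may tend to zero at unrelated rates, and some of them may vanish.
\end{remark}

Corollary~\ref{cor:main} is optimal when the network is free to vary. We now fix $W$, and denote by $\Delta^*(W,x)$ and $\Gamma^*(W,x)$ the suprema of $\Delta$ and $\Gamma$ over all $\Sigma$ that satisfy Assumption~\ref{ass:S} and have total load $x$.

\begin{theorem}\label{thm:fixed}
Let Assumption~\ref{ass:W} hold and let $x>0$.
\begin{enumerate}
\item[(i)] For every $W$,
\begin{equation*}
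\Delta^*(W,x)\geq\frac{x}{4+x}\,,\qquad\Gamma^*(W,x)\geq\frac{8x}{27+6x}\,.
\end{equation*}
\item[(ii)] If $W$ is reversible, then $\Gamma^*(W,x)\leq8x/27$, and
\begin{equation*}
\Delta^*(W,x)=\frac{x}{4+x}\quad\text{for }x\leq4\,.
\end{equation*}
\item[(iii)] For $x>4$, the supremum of $\Delta^*(W,x)$ over the reversible $W$ of all sizes is $1-\frac12e^{1-\sqrt x/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Choose $i,j$ with $c_{ij}=C$ and $p\in(0,1)$. Let $x_i=xp$, $x_j=xq$, let all other loads be zero, and take $y_0=e_i$. Then $L\bar y=J(e_i-e_j)$ with $J=xp(1-\bar y_i)=xq\bar y_j$, and~\eqref{eq:repr} gives $\bar y_i-\bar y_j=J$. Solving these equations,
\begin{equation*}
J=\frac{xpq}{1+xpq}\,,\qquad p-\bar y_j=pJ\,.
\end{equation*}
The choice $p=1/2$ gives the first bound. The choice $p=2/3$, with~\eqref{eq:Gamma}, gives the second.

(ii) Now $L$ is symmetric, and
\begin{equation}\label{eq:form}
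v^TLu=\sum_{l<k}|L_{lk}|(v_l-v_k)(u_l-u_k)\,.
\end{equation}
If $Lv=e_i-e_j$, then $v^TLv=c_{ij}/C\leq1$ by~\eqref{eq:repr}, and $u_i-u_j=v^TLu$. The Cauchy-Schwarz inequality gives the usual resistance estimate
\begin{equation}\label{eq:resist}
\osc(u)^2\leq u^TLu\,.
\end{equation}
For the upper bounds we may assume $0<p<1$. We keep the notation of the proof of Theorem~\ref{thm:main}, and set $\mathcal E=\bar y^TL\bar y$.

Let $\mu=p^{-1}\sum_l\nu_lf_l\bar y_l$, a weighted mean of the $\bar y_l$. Since $\sum_l\nu_l\bar y_l^2\geq p^2$, equations~\eqref{eq:steady} and~\eqref{eq:resist} give $\delta^2\leq\mathcal E\leq xp(\mu-p)$. In particular $\mu\geq p$, so
\begin{equation*}
0\leq\mu-y_-\leq\delta\leq J=xp(1-\mu)\leq xpq\,.
\end{equation*}
Write $\mu-y_-=xpt$ with $0\leq t\leq q$. Then $\mu-p\geq\delta^2/(xp)\geq xpt^2$. As $p\leq1-t$,
\begin{equation*}
p-y_-\leq xp\,t(1-t)\leq x\,t(1-t)^2\leq\frac{4x}{27}\,.
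\end{equation*}
By~\eqref{eq:Gamma}, $\Gamma\leq8x/27$.

Next, let $\bar a=a^T\bar y/J$, $\bar b=b^T\bar y/J$ and $g=\bar a-\bar b$. Then $\mathcal E=Jg$ and $0\leq g\leq\delta<1$. By~\eqref{eq:ab} and Jensen's inequality,
\begin{equation*}
x=\sum_l\frac{a_l}{1-\bar y_l}+\sum_l\frac{b_l}{\bar y_l}\geq\frac{J}{1-\bar a}+\frac J{\bar b}\geq\frac{4J}{1-g}\,.
\end{equation*}
Hence $\delta^2\leq Jg\leq xg(1-g)/4\leq x/16$. If $x\leq4$, this forces $\delta\leq1/2$, so that $g(1-g)\leq\delta(1-\delta)$. We obtain $\delta^2\leq x\delta(1-\delta)/4$, that is $\delta\leq x/(4+x)$. Equality for $\Delta^*$ follows from (i).

(iii) We use a logarithmic test function, in the manner of~\cite{Moser}. For $0<t<1$ let $\eta(t)=\min\{t,1-t,1/4\}$, and set
\begin{equation*}
\phi(t)=\int_{1/2}^t\eta^{-2}\,,\qquad\chi(t)=\int_{1/2}^t\eta^{-1}\,.
\end{equation*}
On $(0,\frac14]$, $[\frac14,\frac34]$ and $[\frac34,1)$, the function $\phi$ equals $-1/t$, $16t-8$ and $1/(1-t)$, respectively. Therefore $(f-t)\phi(t)\leq1$ for all $f\in[0,1]$. By the Cauchy-Schwarz inequality, $(\phi(t)-\phi(t'))(t-t')\geq(\chi(t)-\chi(t'))^2$. Applying the functions componentwise and using~\eqref{eq:steady}, \eqref{eq:form} and~\eqref{eq:resist}, we find
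\begin{equation*}
x\geq\phi(\bar y)^TL\bar y\geq\chi(\bar y)^TL\chi(\bar y)\geq\Big(\int_{y_-}^{y_+}\eta^{-1}\Big)^2\,.
\end{equation*}
The function $1/\eta$ is convex and symmetric about $1/2$, so its integral over an interval of length $\delta$ is smallest when the interval is centered. For $\delta\geq1/2$ this gives $\sqrt x\geq2-2\ln(2(1-\delta))$, that is $\delta\leq1-\frac12e^{1-\sqrt x/2}$. For $\delta<1/2$ the same bound holds because $x>4$.

To approach the bound, fix $\beta$ with $\frac14e^{1-\sqrt x/2}<\beta<\frac14$, and put $\ell=2-2\ln(4\beta)$, so that $\ell^2<x$. Let $h=(1-2\beta)/(n-1)$ and $u_l=\beta+(l-1)h$. Let $\eta_l=\eta(u_l+h/2)$ for $1\leq l<n$, and $\eta_0=\eta_n=0$. In Remark~\ref{rem:build}, take for $B$ the Laplacian of the undirected path whose edge $\{l,l+1\}$ has weight $\eta_l/h$. Resistances add along a path, so as $n\to\infty$
\begin{equation*}
\rho=\sum_{l=1}^{n-1}\frac h{\eta_l}\longrightarrow\int_\beta^{1-\beta}\eta^{-1}=\ell\,.
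\end{equation*}
We have $(Bu)_l=\eta_{l-1}-\eta_l$. This is nonpositive when $u_l\leq1/2$, where we set $f_l=0$, and nonnegative when $u_l>1/2$, where we set $f_l=1$. Thus $g_l=(Bu)_l/(f_l-u_l)\geq0$, and $u$ solves~\eqref{eq:steady} for the loads $\rho g_l$.

As $n\to\infty$, both $g_1$ and $g_n$ tend to $1$. Apart from at most two terms of order $h$, the other $g_l$ equal $h/\eta(u_l)$ if $u_l\notin[\frac14,\frac34]$, and $0$ otherwise. Hence $\sum_lg_l\to2+2\int_\beta^{1/4}dt/t=\ell$. For large $n$ the total load is therefore less than $x$. Raising it to $x$ and using Lemma~\ref{lem:mono}, we get $\Delta^*(W,x)\geq\osc(u)=1-2\beta$. It remains to let $\beta$ decrease to $\frac14e^{1-\sqrt x/2}$.
\end{proof}

\begin{remark}
Since $\tanh(x/4)\leq2x/(4+x)$, the bound~\eqref{eq:tanh} is within a factor $2$ of the worst case on \emph{every} irreducible network. Along any sequence of such networks, $\Delta^*\to0$ if and only if $x\to0$. The threshold $x=4$ in (ii) is exact: $(1+t^2)e^{-t}$ is strictly decreasing, so the value in (iii) exceeds $x/(4+x)$ for all $x>4$.
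\end{remark}

A particular $\Sigma$ can be far better than the worst one with the same total load. For $W=\one\one^T/n$ and $\Sigma=\sigma I$, for instance, $\Delta=\sigma$ while $x=2n\sigma/(1-\sigma)$. The following complement covers such cases. Its first part rests on a rearrangement of the identity of~\cite[Theorem~5]{Jacobsen}, which we rederive. Define
\begin{gather*}
G=C^{-1}MX(I-\Pi)\,,\qquad\theta=\tau(G)\,,\\
\kappa=\frac12\max_{i,j}\sum_k\alpha_k|m_{ik}-m_{jk}|\,.
\end{gather*}

\begin{proposition}\label{prop:theta}
Let Assumptions~\ref{ass:W} and~\ref{ass:S} hold. Then $|\Delta-\theta|\leq\theta\Delta$. Hence, along any sequence of such pairs $(W,\Sigma)$, $\Delta\to0$ if and only if $\theta\to0$. For fixed $W$ and $\sigma_M$, the largest $\Delta$ is attained at $\Sigma=\sigma_MI$, and it equals $\kappa\sigma_M+\bigO(\sigma_M^2)$ as $\sigma_M\to0^+$.
\end{proposition}
\begin{proof}
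By~\eqref{eq:steady} and $\Pi H=\Pi$, we have $LH=X(I-\Pi)(I-H)$. Applying~\eqref{eq:repr} to each column shows that $H+G(I-H)$ has identical rows. As $G\one=0$, we get $\Delta=\tau(G-GH)$, and so $|\Delta-\theta|\leq\tau(GH)\leq\theta\Delta$. In particular $\theta/(1+\theta)\leq\Delta$, and $\Delta\leq\theta/(1-\theta)$ when $\theta<1$.

By Lemma~\ref{lem:mono}, the worst matrix for a given $\sigma_M$ is $\sigma_MI$. For this matrix $\nu=\alpha$, and $M\alpha$ is a constant vector because $LM\alpha=0$. Therefore $\theta=\kappa\sigma_M/(1-\sigma_M)$, and the expansion follows.
\end{proof}

Lastly, we extend~\eqref{eq:norm} to an arbitrary row stochastic $W$, without claiming optimality. Let $K$ be the union of its closed communicating classes, and let $T$ be the set of the other agents. For a closed class $c$, let $x^{(c)}$ and $\nu^{(c)}$ be given by~\eqref{eq:loads} inside the class, with $\nu^{(c)}$ extended by zeros. For a class $\{i\}$, take $x^{(c)}=0$ and $\nu^{(c)}=e_i$. Let $\xi^{(c)}_i$ be the probability that the chain $W$, started at $i$, ends in class $c$. Put
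\begin{equation*}
\hat\Pi=\sum_c\xi^{(c)}(\nu^{(c)})^T\,,\qquad N=(I-W_{TT})^{-1}\,.
\end{equation*}

\begin{corollary}\label{cor:reducible}
Let $W$ be row stochastic, let $\sigma_i\in[0,1)$ for all $i$, and let each closed class contain an agent with $\sigma_i>0$. Then
\begin{equation*}
\|H-\hat\Pi\|_\infty\leq\frac{2}{3\sqrt3}\max_cx^{(c)}+2\,\|N\Sigma_{TT}\|_\infty\,,
\end{equation*}
where the last term is absent if $T$ is empty. For fixed $W$, the right-hand side is $\bigO(\sigma_M)$ uniformly in the direction of $\Sigma$.
\end{corollary}
\begin{proof}
The matrix $(I-\Sigma)W$ is block triangular with stable diagonal blocks, so $H$ is well defined and row stochastic. Let $y_0\in[0,1]^n$ and $v=(H-\hat\Pi)y_0$. Each closed class evolves on its own, so~\eqref{eq:norm} gives $|v_i|\leq\max_cx^{(c)}/(3\sqrt3)$ for $i\in K$. Since $W\hat\Pi=\hat\Pi$, we have $(I-W)v=\Sigma(y_0-W\bar y)$, and therefore
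\begin{equation*}
v_T=NW_{TK}v_K+N\Sigma_{TT}(y_0-W\bar y)_T\,.
\end{equation*}
Here $NW_{TK}$ is row stochastic, and the entries of $y_0-W\bar y$ lie in $[-1,1]$. The claim follows because $\|H-\hat\Pi\|_\infty=2\max_{y_0}\max_i|v_i|$.
\end{proof}

\section{Numerical example}\label{sec:num}
The first example uses the periodic network of~\cite{Pironti},
\begin{equation}\label{eq:ex}
W=\begin{pmatrix}0&1&0&0\\ \frac23&0&\frac13&0\\ 0&\frac13&0&\frac23\\ 0&0&1&0\end{pmatrix},
\end{equation}
with $\tilde\Sigma=\diag(0.5,1,0.2,0.1)$. This matrix is reversible, with $\alpha^T=(0.2,0.3,0.3,0.2)$ and $C=20$. We take $y_0=(0,0,1,1)^T$. Table~\ref{tab:ex} compares the extreme final opinions with the bounds~\eqref{eq:main}.

\begin{table}[ht]
\caption{Final opinions and bounds~\eqref{eq:main} for the network~\eqref{eq:ex}.}
\label{tab:ex}
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\sigma_M$&$x$&lower&$\min\bar y_i$&$\max\bar y_i$&upper\\ \hline
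$0.1$&$1.040$&$0.121$&$0.140$&$0.220$&$0.264$\\ \hline
$0.01$&$0.097$&$0.161$&$0.164$&$0.172$&$0.177$\\ \hline
\end{tabular}
\end{table}

The second example keeps the same $y_0$ and compares two networks with total load $x=1$. On the network~\eqref{eq:ex}, the choice $\Sigma=\diag(1/9,0,0,1/9)$ gives $\bar y=(0.40,0.45,0.55,0.60)^T$. The disagreement is $1/5$, and by Theorem~\ref{thm:fixed} no reversible network can exceed it at this load. The directed ring of four agents with $\Sigma=0.2\,I$ gives $\bar y=(16,20,25,21)^T/41$. Its disagreement is $9/41\approx0.220$, which is equality in~\eqref{eq:spread}. Longer rings approach $\tanh(1/4)\approx0.245$.

\section{Conclusion}\label{sec:concl}
For strongly connected networks, the asymptotic quasi-consensus property of the Friedkin-Johnsen model follows from explicit inequalities that need neither a small parameter nor a fixed direction. Among bounds that depend on the network only through the loads, they are the best possible for binary initial opinions. The extremal networks are directed rings, possibly with strongly attached pendant agents. Reversible networks obey a stricter limit on disagreement, which is the same for all of them as long as the total load does not exceed $4$.

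\end{document}
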